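# The Price of a Missing Cause in Out-of-Variable Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can sometimes predict from a cause that it has never observed together with the outcome. Guo, Wildberger and Schölkopf showed this for one missing cause, using the third moment of the source residual. We determine how far the phenomenon extends to $m$ missing causes that act linearly. Whatever their joint law, residual moments up to order $2m$ confuse some mechanism with its negative. We then construct independent causes for which order $2m+1$ suffices and is statistically optimal. With $n$ source samples and noise level $\sigma\ge1$, the minimax excess risk under the most favourable sub-Gaussian law of the causes is
$$\min\{1,\ \sigma^2 n^{-1/(2m+1)}\},$$
up to absolute constants, uniformly in $m$, $n$ and $\sigma$. Removing the noise does not remove the obstruction. For the most favourable independent log-concave causes, halving the risk of the marginal predictor takes $e^{\Theta(m)}$ samples. It still takes $e^{\Theta(\sqrt{m\log m})}$ samples when the effects have equal, known magnitudes and random signs.

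## 1 Introduction

Data sets collected for different purposes rarely record the same variables. A hospital may hold diagnoses and blood tests, while a laboratory holds blood tests and genetic markers. *Out-of-variable* (OOV) generalization, introduced by Guo et al. (2024), asks whether the hospital's records can teach the laboratory to use its markers. Their answer is positive for a single skewed marker that enters the mechanism affinely. The marker acts as noise in the hospital's data, and the skew of that noise reveals its coefficient.

A laboratory, however, measures many markers, and all of them must be recovered from one scalar residual. Guo et al. (2024, Appendix C.6) sketch an extension by counting moment equations and unknowns. We ask what any extension can achieve. Failure under one unfavourable law says little, since Gaussian causes are never identifiable. We therefore prove lower bounds for *every* law in a class, and match them with explicit laws.

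The following lines of work are the closest to ours.

**Unlinked regression** estimates coefficients from the separate laws of the covariates and the response. Our problem reduces to it. Azadkia and Balabdaoui (2024) prove asymptotic normality at a fixed, identifiable and regular parameter. Balabdaoui et al. (2025) study identifiability from the whole response law, and prove it for Gamma covariates whose shapes have distinct subset sums. We borrow that labelling device. Our bounds concern finite samples and are uniform in the parameter and the dimension.

**Shuffled regression** observes the same units in both files, in an unknown order. Abid et al. (2017) propose moment estimators. Liang et al. (2023) show that $m+1$ power sums determine a generic coefficient vector for a generic noiseless design. Hsu et al. (2017) give lower bounds for Gaussian and uniform designs. To our knowledge, the best rate over designs has not been determined for the unlinked problem.

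**Moment comparison** gives the rate $n^{-1/(4k-2)}$ for the mixing law of a $k$-component mixture (Heinrich and Kahn, 2018; Wu and Yang, 2020). The upper bound of Wu and Yang has a prefactor polynomial in $k$. We use the Hermite expansion and the sign-change argument of this literature. There, a lower bound may choose its two mixing laws freely. Here both must be projections of a prescribed law.

**Antipodal arguments** have long been used to make finitely many integrals vanish (Hobby and Rice, 1965; Matoušek, 2003). Choosing weights to cancel low-order terms of an independent sum appears in Klartag and Sodin (2012). Our noise-free bound also uses a topological analogue of the fractional colourings of Beck and Fiala (1981).

Our contributions are as follows.

- For every law of the missing causes, moment order $2m+1$ is necessary, and no estimator improves on the rate $n^{-1/(2m+1)}$ (Theorem 1).
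- For independent log-concave causes, superpolynomially many samples are needed even without noise, and even on average (Theorem 2).
- An explicit product law attains the first bound with constants independent of $m$ (Theorem 4). This is the main technical result. The bounds of Theorem 2 are sharp as well (Corollary 6).

## 2 Out-of-Variable Risk

Consider the structural assignment
$$Y:=f(X_1,X_2)+a^\top Z+\sigma\xi,\qquad \|a\|_2\le1, \tag{1}$$
where $X_1$, $X_2$, $Z\in\mathbb R^m$ and $\xi\sim\mathcal N(0,1)$ are independent. The law $\nu$ of the missing causes $Z$ is *isotropic*: it has mean zero and identity covariance.

- The source environment supplies $n$ independent copies of $(X_1,X_2,Y)$.
- The target environment contains $(X_2,Z)$ and no outcomes.

The optimal target predictor is $f_t(x_2,z)=\bar f(x_2)+a^\top z$, where $\bar f(x_2)=\mathbb Ef(X_1,x_2)$. The *marginal predictor* $\bar f$ ignores $Z$ and has excess squared risk $\|a\|_2^2$.

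We give the learner the source regression function $f$, the noise level $\sigma$ and all covariate laws. This only strengthens the lower bounds. It is an assumption of the upper bounds.

All information about $a$ then lies in the residuals $R=Y-f(X_1,X_2)=a^\top Z+\sigma\xi$. Projecting any predictor orthogonally onto $\{\bar f+b^\top z:b\in\mathbb R^m\}$ cannot increase its excess risk. It is therefore enough to consider estimators of $a$.

**Definition 1 (OOV risk).** With infima over all estimators based on $n$ residuals, let
$$\mathcal R_n(\nu,\sigma)=\inf_{\hat a}\sup_{\|a\|_2\le1}\mathbb E\|\hat a-a\|_2^2,\qquad 
\mathcal R^{\pm}_n(\nu,\sigma)=\inf_{\hat a}\ 2^{-m}\!\!\sum_{a\in\{\pm m^{-1/2}\}^m}\!\!\mathbb E\|\hat a-a\|_2^2 .$$

The marginal predictor scores $1$ on both criteria. A value close to $1$ means that essentially nothing transfers.

Throughout, $N=2m+1$ and $g$ is the standard normal density. The letters $c,C$ denote positive absolute constants unless stated otherwise. We write $\mathcal S_m$ for the isotropic laws satisfying $\mathbb Ee^{u^\top Z}\le e^{\|u\|_2^2}$ for all $u\in\mathbb R^m$. All proofs are in Appendix A.

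## 3 Residual Generalization with Many Missing Causes

### 3.1 Motivating Example

Let $\Gamma_1,\Gamma_2$ be independent Gamma variables with unit scale and shapes $1$ and $8$. Consider the effect
$$W=2(\Gamma_1-1)-(\Gamma_2-8).$$
Both causes are skewed, but the third cumulant of $W$ is $2(2^3-8)=0$. Hence $W$ and $-W$ produce the same residual moments up to order four, although they call for opposite predictions. The fifth cumulant, $24(2^5-8)$, separates them. The second missing cause has raised the required order from three to five.

### 3.2 Limits of OOV Generalization

#### 3.2.1 With noise

The same cancellation occurs under every law, whether or not the causes are independent.

**Theorem 1.** *Let $\nu$ be isotropic, and suppose that $K=N^{-1/2}\sup_{\|u\|_2=1}\|u^\top Z\|_{L^{2N}}$ is finite. There is a unit vector $u$ such that, for every $r$, the residuals under $a=ru$ and $a=-ru$ have the same moments of orders $1,\dots,2m$. Moreover, for all $n\ge1$ and $\sigma>0$,*
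$$\mathcal R_n(\nu,\sigma)\ \ge\ (1-0.6^N)\,\min\Big\{1,\ \frac{\sigma^2}{16K^2}\,n^{-1/N}\Big\}.$$
*If $\nu\in\mathcal S_m$, then $K\le2$.*

Since independence is not assumed, $Z$ may be replaced by centred orthonormal features of the missing causes. Polynomials of degree $d$ in one continuous missing cause thus require moment order $2d+1$. Multilinear mechanisms in $m$ independent missing causes, the analogue of the running example of Guo et al. (2024), require order $2^{m+1}-1$.

#### 3.2.2 Without noise

The risk bound of Theorem 1 vanishes at $\sigma=0$. With many causes, however, the causes mask one another.

**Theorem 2.** *Let $\nu$ be an isotropic product of log-concave laws. For all $\sigma\ge0$, $n\ge1$ and $m\ge2$,*
$$\text{(a)}\quad\mathcal R_n(\nu,\sigma)\ge1-Cne^{-cm},\qquad\qquad
\text{(b)}\quad\mathcal R^\pm_n(\nu,\sigma)\ge1-C\,\frac{\log^2(nm)}{m\log m}.$$

The coordinates may have different laws. The theorem covers, for example, all Gamma causes with shapes at least one.

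### 3.3 Identification at the Limit

#### 3.3.1 With Gamma causes

The experiments of Guo et al. (2024) use Gamma covariates. For fixed $m$ and almost every choice of shapes, this family attains the exponent of Theorem 1.

**Proposition 3.** *Let the $Z_j$ be independent standardized Gamma variables whose shapes $\alpha_1,\dots,\alpha_m$ have $2^m$ distinct subset sums. The residual cumulants of orders $3,\dots,2m+1$ determine $a$, even if $\sigma$ is unknown. For $\sigma>0$ we have $\mathcal R_n(\nu,\sigma)\asymp n^{-1/(2m+1)}$, with constants depending on $m$, $\alpha$ and $\sigma$.*

#### 3.3.2 With optimal causes

Because $n^{-1/(2m+1)}$ decays so slowly, the constants matter a great deal. A prefactor $m$ in the risk changes the required sample size from $e^{\Theta(m)}$ to $m^{\Theta(m)}$. We now give a law that incurs no such loss. For $j\ge1$, put
$$\theta_j=4^{-j-1},\qquad \omega_j=\frac{e^{i(\pi/2-\theta_j)}}{4\sqrt{\cos2\theta_j}},\qquad \beta_j=2\operatorname{Re}\omega_j,\qquad\lambda_j=|\omega_j|^2 .$$
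Let $V_1,V_2,\dots$ be independent, where $V_j$ has density
$$g(x)\,\big(1+\beta_jx+\lambda_j(x^2-1)\big). \tag{2}$$
Set $Z_j=\sqrt{8/9}\,(V_j-\beta_j)$, and let $\nu_m^\star$ be the law of $(Z_1,\dots,Z_m)$.

The moment generating function of $V_j$ has exactly two zeros. Multiplying $V_j$ by a real coefficient moves these zeros along two lines through the origin. The angle $\theta_j$ of the lines labels the cause, and the positions of the zeros record its coefficient.

The estimator matches the first $N$ moments. With $s=\max\{1,\sigma\}$, let
$$\hat a\in\operatorname*{arg\,min}_{\|b\|_2\le1}\ \sum_{k=1}^{N}\frac1{k!}\Big(\frac{9m}{8s^2}\Big)^{k/2}\,\Big|\frac1n\sum_{i=1}^nR_i^k-\mathbb E(b^\top Z+\sigma\xi)^k\Big|. \tag{3}$$

**Theorem 4.** *The law $\nu^\star_m$ belongs to $\mathcal S_m$ and is a product of log-concave laws. Under it, for all $m,n\ge1$ and $\sigma\ge0$, the estimator (3) satisfies*
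$$\sup_{\|a\|_2\le1}\mathbb E\|\hat a-a\|_2^2\le C\max\{1,\sigma^2\}\,n^{-1/(2m+1)}.$$

A simpler construction suffices when only the signs are unknown.

**Proposition 5.** *For every $m\ge2$ there is a product $\nu\in\mathcal S_m$ of log-concave laws such that $\mathcal R_n^\pm(\nu,\sigma)\le e^{C\sqrt{m\log m}}/n$ for all $n\ge1$ and $\sigma\le1$.*

Combining these upper bounds with Theorems 1 and 2 gives our main conclusion.

**Corollary 6.** *For all $m,n\ge1$ and $\sigma\ge1$,*
$$c\min\{1,\sigma^2n^{-1/(2m+1)}\}\ \le\ \inf_{\nu\in\mathcal S_m}\mathcal R_n(\nu,\sigma)\ \le\ C\min\{1,\sigma^2n^{-1/(2m+1)}\}.$$
*For $0\le\sigma\le1$ and $m\to\infty$, the least $n$ at which some isotropic log-concave product law has $\mathcal R_n\le1/2$ is $e^{\Theta(m)}$. The corresponding sample size for $\mathcal R_n^\pm$ is $e^{\Theta(\sqrt{m\log m})}$.*

## 4 Conclusion

The third moment used by Guo et al. (2024) is the first case of an exact rule: each further missing cause costs two more moment orders. For $\sigma\ge1$, excess risk $\delta^2\le1/2$ requires $(\Theta(\sigma/\delta))^{4m+2}$ source samples under the best law in $\mathcal S_m$. At a fixed noise level, $n$ samples therefore support uniform transfer to only $O(\log n)$ independent log-concave causes.

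Several questions remain open. We have not determined the sharp dependence on $\sigma$ when $\sigma<1$, optimized the constants, or given an efficient algorithm for (3). The lower bounds apply to every mechanism class that contains (1). They leave room for gains from structure that excludes it, such as sparsity or known signs.

## A Proofs

We use the Borsuk–Ulam theorem in the following form: every continuous odd map $S^d\to\mathbb R^d$ has a zero.

We also use Le Cam's two-point argument. Let $P_\pm$ be the laws of the sample under $\pm a$. Since $\|\hat a-a\|_2^2+\|\hat a+a\|_2^2\ge2\|a\|_2^2$, integration against $\min(dP_+,dP_-)$ gives
$$\mathcal R_n\ge\|a\|_2^2\,\big(1-\mathrm{TV}(P_+,P_-)\big). \tag{4}$$

### A.1 Theorem 1

The map $u\mapsto(\mathbb E(u^\top Z)^k)_{k=3,5,\dots,2m-1}$ from $S^{m-1}$ to $\mathbb R^{m-1}$ is continuous and odd, so it has a zero $u$. For $m=1$, take $u=1$. Since $Z$ is centred, all odd moments of $u^\top Z$ below order $N$ vanish. This proves the first claim.

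Set
$$r=\min\{1,\sigma n^{-1/(2N)}/(4K)\},\qquad W=ru^\top Z/\sigma,\qquad U=W\mathbf 1\{|W|\le\sqrt N\}.$$
Let $\varepsilon=\mathbb EW^{2N}/N^N$. Then $\varepsilon\le(Kr/\sigma)^{2N}\le16^{-N}/n$ and $\mathbb P(U\ne W)\le\varepsilon$. The odd moments of $U$ are small:

- For odd $k<N$, we have $|\mathbb EU^k|=|\mathbb E\,W^k\mathbf 1\{|W|>\sqrt N\}|\le N^{k/2}\varepsilon$.
- For $k\ge N$, we have $|\mathbb EU^k|\le N^{(k-N)/2}\,\mathbb E|W|^N\le N^{k/2}\sqrt\varepsilon$.

Let $p_\pm$ be the density of $\pm U+\xi$. In terms of Hermite polynomials,
$$\frac{p_\pm(x)}{g(x)}=\mathbb Ee^{\pm xU-U^2/2}=\sum_{k\ge0}(\pm1)^k\,\frac{\mathbb EU^k}{k!}\,\mathrm{He}_k(x).$$
The middle expression gives $p_++p_-\ge2e^{-N/2}g$. Orthogonality then yields
$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le2e^{N/2}\sum_{k\text{ odd}}\frac{(\mathbb EU^k)^2}{k!}\le e^{3N/2}\varepsilon .$$
Squared Hellinger distance is subadditive over products. Coupling $U$ with $W$, we obtain for $a=\pm ru$
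$$\mathrm{TV}(P_+,P_-)\le2n\varepsilon+\sqrt{ne^{3N/2}\varepsilon}\le2\cdot16^{-N}+0.53^N\le0.6^N .$$
The risk bound follows from (4).

Finally, $\nu\in\mathcal S_m$ implies $\mathbb P(|u^\top Z|>t)\le2e^{-t^2/4}$ for every unit $u$. Hence $\mathbb E(u^\top Z)^{2N}\le2\cdot4^NN!\le(4N)^N$, and $K\le2$. ∎

### A.2 Theorem 2

#### A.2.1 Comparing two weighted sums

A standardized log-concave variable has density at most $1$ and satisfies $\mathbb P(|Z_j|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, §5). We draw two consequences for its characteristic function $\varphi_j$.

First, $\mathbb E|Z_j|^k\le e\,k!$, so $|\varphi_j-1|\le1/2$ on the complex disc of radius $1/4$. Cauchy's estimates for $\operatorname{Log}\varphi_j$ give real numbers $|c_{jk}|\le1$ such that
$$\varphi_j(t)=|\varphi_j(t)|\exp\Big(i\sum_{k\text{ odd}}c_{jk}(4t)^k\Big)\qquad(-\tfrac18\le t\le\tfrac18). \tag{5}$$

Second, for all real $t$,
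$$|\varphi_j(t)|^2\le(1+t^2/100)^{-1}. \tag{6}$$
Indeed, the density is unimodal, so its total variation is at most $2$ and $|\varphi_j(t)|\le2/|t|$. This proves (6) for $|t|\ge4$. For $0<|t|<4$, choose $k$ with $4\le2^k|t|<8$. Iterating the standard inequality $1-|\varphi_j(2t)|^2\le4(1-|\varphi_j(t)|^2)$ gives $1-|\varphi_j(t)|^2\ge\frac34 4^{-k}\ge t^2/100$, which implies (6).

Write $\Phi_k(v)=\sum_jc_{jk}v_j^k$ and $D=25600$.

**Lemma 7.** *Let $q$ be an integer with $1\le q\le m/8$. Let $v,v'\in[-1,1]^m$ satisfy $|v_j|=|v'_j|$ for all $j$, and $|v_j|=1$ for at least $m/2$ indices. If $|\Phi_k(v)-\Phi_k(v')|\le\tau$ for all odd $k<q$, then*
$$\mathrm{TV}(v^\top Z,v'^\top Z)\le21m\,\Delta^{2/3},\qquad\Delta=\tau+(Dq/m)^{q/2}.$$

*Proof.* The two characteristic functions have the same modulus, which is at most $(1+t^2/100)^{-m/4}$ by (6). For $|t|\le1/8$, their phases differ by at most $\tau+4m|8t|^q$ by (5). For $|t|>1/8$, this quantity exceeds $2$. Their difference is therefore bounded everywhere by
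$$(\tau+4m|8t|^q)(1+t^2/100)^{-m/4}.$$
Put $x=t^2/100$ and $p=m/4-1\ge m/8$. Bernoulli's inequality gives $(1+x)^p\ge(2px/q)^{q/2}$, so $|8t|^q(1+x)^{-p}\le(Dq/m)^{q/2}$. The difference is thus at most $4m\Delta/(1+t^2/100)$.

By Fourier inversion, the densities differ by at most $20m\Delta$. Both sums are centred with variance at most $m$, so $\mathrm{TV}\le20m\Delta L+m/L^2$ for every $L>0$. Take $L=\Delta^{-1/3}$. ∎

Rescaling both sums and adding independent noise cannot increase this distance.

#### A.2.2 Part (a)

Let $q=\lfloor m/(8D)\rfloor$. By enlarging $C$, we may assume $q\ge1$. Let $\Sigma$ be the $q$-skeleton of $[-1,1]^m$, that is, the set of points with at most $q$ coordinates outside $\{\pm1\}$.

The set $\Sigma$ is symmetric. As the $q$-skeleton of a contractible cell complex, it is $(q-1)$-connected. Hence there is a continuous odd map $S^q\to\Sigma$: start on $S^0$, and in each successive dimension extend over one hemisphere and reflect.

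Compose this map with the odd map $(\Phi_k)_{k<q,\ k\text{ odd}}$, which has at most $q$ components. The Borsuk–Ulam theorem gives $v\in\Sigma$ at which all these $\Phi_k$ vanish. Lemma 7 with $v'=-v$ and $\tau=0$ bounds the total variation by $21m2^{-q}\le Ce^{-cm}$. For $n$ samples the distance is at most $n$ times larger. Apply (4) with $a=v/\|v\|_2$. ∎

#### A.2.3 Part (b)

Let $q=\lceil12+6\log n/\log m\rceil$, so that $q\le13\log(nm)/\log m$. If $q>\sqrt m/D$, the claimed bound is negative for large enough $C$. Assume therefore that $q\le\sqrt m/D$, and set $\tau=m^{-q/4}\ge(Dq/m)^{q/2}$.

Partition $\{\pm1\}^m$ according to the integers $\lfloor\Phi_k(v)/\tau\rfloor$ for odd $k<q$. Each integer takes at most $2m/\tau+2\le m^q$ values, so there are at most $m^{q^2}$ cells. By Lemma 7, the sample laws for $a=v/\sqrt m$ within one cell are at total variation distance at most $34nm^{1-q/6}\le34/m$.

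We may project any estimator onto the unit ball, after which its loss is at most $4$. Let $v$ be uniform and let $J$ be its cell. Generating the sample from a fixed representative of $J$ changes the risk by at most $136/m$. After this change, the estimator depends on $v$ only through $J$, so its risk is at least $1-m^{-1}\sum_j\mathbb E\,\mathbb E[v_j\mid J]^2$.

Pinsker's inequality and the independence of the $v_j$ bound this sum by mutual information:
$$\sum_j\mathbb E\,\mathbb E[v_j\mid J]^2\le2\sum_jI(v_j;J)\le2I(v;J)\le2q^2\log m .$$
Thus $\mathcal R_n^\pm\ge1-(2q^2\log m+136)/m$, which implies (b). ∎

### A.3 Proposition 3

In this proof, constants may depend on $m$, $\alpha$ and $\sigma$. Put $x_j=a_j/\sqrt{\alpha_j}$. For $k\ge3$, the residual cumulant is $\kappa_k=(k-1)!\sum_j\alpha_jx_j^k$. For a second parameter $a'$ in the unit ball, define
$$F(t)=\sum_j\alpha_j\big(\mathbf 1\{x_j>t\}-\mathbf 1\{x'_j>t\}\big),\qquad\text{so that}\qquad\kappa_k-\kappa'_k=k!\int t^{k-1}F(t)\,dt .$$
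The step function $F$ has compact support and at most $2m$ jumps, so it changes sign at most $2m-2$ times. Choose a monic polynomial $p$ of degree $d\le2m-2$, with roots among the jumps, such that $pF$ has constant sign. Its coefficients are bounded.

Let $I$ be the open interval between $x_j$ and $x'_j$. On $I$, the function $F$ is a difference of two distinct subset sums, so $|F|\ge c$ there. The average of $\log|t-t_0|$ over $I$ is at least $\log(|I|/(2e))$ for every real $t_0$. Jensen's inequality now gives
$$c\,|I|\Big(\frac{|I|}{2e}\Big)^{d+2}\le\int t^2|pF|\,dt=\Big|\int t^2pF\,dt\Big|\le C\max_{3\le k\le N}|\kappa_k-\kappa_k'| .$$
Since $|I|$ is bounded and $d+3\le N$, we obtain $\|a-a'\|_2^N\le C\max_{3\le k\le N}|\kappa_k-\kappa'_k|$. This proves identification.

Sample cumulants have expected absolute error $O(n^{-1/2})$, uniformly over the unit ball. Minimizing the largest cumulant discrepancy therefore gives risk $O(n^{-1/N})$, by Jensen's inequality. Theorem 1 supplies the lower bound. ∎

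### A.4 Theorem 4

#### A.4.1 Properties of the law

We have $\lambda_j<0.064$, $|\omega_j|\le1/2$, $\operatorname{Im}\omega_j\ge1/4$ and $\sum_j\theta_j\le1/12$.

The quadratic in (2) has minimum $1-\lambda_j-\sin^2\theta_j>0.9$, so (2) is a density. The second derivative of its logarithm is at most $-1+2\lambda_j/0.9<0$, so it is log-concave. Direct integration gives
$$\mathbb Ee^{zV_j}=(1+\beta_jz+\lambda_jz^2)e^{z^2/2}=(1+\omega_jz)(1+\bar\omega_jz)e^{z^2/2}.$$
Thus $V_j$ has mean $\beta_j$ and variance $1+2\lambda_j-\beta_j^2=1+2\lambda_j\cos2\theta_j=9/8$. From $\log(1+x)\le x$ we get $\log\mathbb Ee^{zZ_j}\le\frac89(\frac12+\lambda_j)z^2\le z^2$ for real $z$. Hence $\nu_m^\star\in\mathcal S_m$.

#### A.4.2 Reduction to a stability inequality

Put $u=\sqrt m\,a/s$ and $T=\sqrt{9m/8}\,R/s$. Then $\|u\|_2^2\le m$ and $\|u\|_1\le m$. The moment generating function of $T$ is
$$M_u(z)=P_u(z)\,e^{-\mu_uz+\rho_uz^2/2},\qquad P_u(z)=\prod_{j=1}^m(1+u_j\omega_jz)(1+u_j\bar\omega_jz),$$
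where $\mu_u=\sum_j\beta_ju_j$ and $\rho_u=\|u\|_2^2+9m\sigma^2/(8s^2)$. Note that $|\mu_u|\le m$ and $0\le\rho_u\le3m$.

For a power series $F$, write $[z^k]F$ for its $k$th coefficient and $\|F\|_N=\sum_{k\le N}|[z^k]F|$. This seminorm is submultiplicative.

**Lemma 8.** *If $\|u\|_2^2,\|v\|_2^2\le m$, then $\min\{1,\|u-v\|_\infty\}\le C\,\|M_u-M_v\|_N^{1/N}$.*

We first deduce the theorem. Let $\hat M(z)=n^{-1}\sum_ie^{zT_i}$. The objective in (3) is $\|\hat M-M_v\|_N$ with $v=\sqrt m\,b/s$. Its minimizer $\hat u$ therefore satisfies $\|M_{\hat u}-M_u\|_N\le2\|\hat M-M_u\|_N$.

Since $\mathbb Ee^{zT}\le e^{2mz^2}$ for real $z$, and $|T|^k/k!\le e^{|T|}$,
$$\mathbb E\|\hat M-M_u\|_N\le Nn^{-1/2}\big(\mathbb Ee^{2|T|}\big)^{1/2}\le C^Nn^{-1/2}.$$
Also $\|\hat a-a\|_2\le2s\min\{1,\|\hat u-u\|_\infty\}$. Lemma 8 and the concavity of $x\mapsto x^{2/N}$ give $\mathbb E\|\hat a-a\|_2^2\le Cs^2n^{-1/N}$, as claimed.

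#### A.4.3 Proof of Lemma 8

The argument resembles degree-free perturbation bounds for polynomial roots (Bhatia et al., 1990). There are two additional difficulties. Centring introduces an unknown exponential factor, and each root must be assigned to the correct cause.

**Step 1: remove the Gaussian factor.** Let $\mu=\mu_u-\mu_v$, and define
$$G(z)=P_u(z)-e^{\mu z}P_v(z),\qquad\eta=\|G\|_N .$$
Then
$$G=e^{\mu_uz}\Big[(M_u-M_v)e^{-\rho_uz^2/2}+M_v\big(e^{-\rho_uz^2/2}-e^{-\rho_vz^2/2}\big)\Big].$$
Comparing variances gives $[z^2](M_u-M_v)=\frac9{16}(\rho_u-\rho_v)$. Hence the last difference of exponentials has seminorm at most
$$|e^{\rho_u/2}-e^{\rho_v/2}|\le e^{3m/2}\|M_u-M_v\|_N .$$
Moreover $\|P_v\|_N\le\prod_j(1+|v_j|/2)^2\le e^m$, so $\|M_v\|_N\le e^{7m/2}$. It follows that
$$\eta\le e^m(e^{3m/2}+e^{5m})\|M_u-M_v\|_N\le e^{3N}\|M_u-M_v\|_N . \tag{7}$$

**Step 2: one coefficient controls all later ones.** We claim that
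$$|\mu|\le N\eta^{1/N},\qquad|G(z)|\le3\eta\,e^{|\mu z|}\max\{|z|,|z|^N\}\quad(z\in\mathbb C). \tag{8}$$
Negating $u$, $v$ and $z$ if necessary, we may assume $\mu\ge0$ in this step. Write $e_l=\mu^l/l!$ and $b_j=v_j|\omega_j|$, so that
$$P_v(z)=\prod_j\big(1+2b_j\sin\theta_j\,z+b_j^2z^2\big).$$
Let $p_d\ge0$ be the coefficients of the same product with $|b_j|$ in place of $b_j$. Put $A=\sum_{d\le2m}p_de_{N-d}$.

Choosing one summand from each factor expands $[z^N]e^{\mu z}P_v$ into $3^m$ terms, whose absolute values sum to $A$. Fix $j$ and the choices in all other factors. The three resulting terms have absolute values proportional to
$$e_{l+1},\qquad2|b_j|\sin\theta_j\,e_l,\qquad b_j^2e_{l-1}$$
for some $l\ge2$. We have $e_l^2=\frac{l+1}{l}e_{l-1}e_{l+1}$. By the AM–GM inequality, the middle value is at most $2\theta_j$ times the sum of the other two. So the terms that use the middle summand of factor $j$ have total absolute value at most $2\theta_jA$.

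Every negative term uses at least one middle summand. The negative terms therefore have total absolute value at most $2A\sum_j\theta_j\le A/6$. Since $\deg P_u<N$,
$$\eta\ge\big|[z^N]G\big|=\big|[z^N]e^{\mu z}P_v\big|\ge A/2 .$$
As $p_0=1$, we get $\mu^N/N!\le A\le2\eta$. Together with $2\,N!\le N^N$, this gives the first part of (8).

The inequality $e_{k+l}\le e_ke_l$ gives $|[z^{N+l}]G|\le Ae_l\le2\eta e_l$ for all $l\ge0$. Summing the series and using $G(0)=0$ gives the second part.

**Step 3: choose a separating line.** Let $\ell=\frac1{16}\min\{1,\|u-v\|_\infty\}$. By (7), it suffices to derive a contradiction from
$$\ell>0\qquad\text{and}\qquad\eta\le(\ell/1000)^N. \tag{9}$$
Under (9), we have $|\mu|\le N\ell$. For $y>0$, define
$$Q_u(w)=w^{2m}P_u(-1/w)=\prod_j(w-u_j\omega_j)(w-u_j\bar\omega_j),$$
$$\chi_j(u)=\operatorname{sgn}(u_j)\,\mathbf 1\{|u_j|\operatorname{Im}\omega_j>y\}.$$
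Factor $j$ of $Q_u$ has a root above the line $\Lambda=\{\operatorname{Im}w=y\}$ exactly when $\chi_j(u)\ne0$. That root has argument $\pi/2-\chi_j(u)\theta_j$.

Choose $j_0$ with $|u_{j_0}-v_{j_0}|\ge16\ell$. The numbers $u_{j_0}\operatorname{Im}\omega_{j_0}$ and $v_{j_0}\operatorname{Im}\omega_{j_0}$ differ by at least $4\ell$. Let $h\ge2\ell$ be the larger of their absolute values. Every $y\in(h-\ell,h)$ then satisfies
$$y>\ell\qquad\text{and}\qquad\chi_{j_0}(u)\ne\chi_{j_0}(v). \tag{10}$$

For any real $y_0$, the average of $\log\min\{1,|y-y_0|\}$ over this interval is at least $\log(\ell/(2e))$. We can thus fix $y$ in the interval such that
$$\prod_\zeta\min\{1,|y-\operatorname{Im}\zeta|\}\ge\Big(\frac{\ell}{2e}\Big)^{2m},$$
where $\zeta$ runs over the roots of $Q_v$ with multiplicity.

For $w\in\Lambda$, the inequality $\max\{1,|w|\}\le(1+|\zeta|)(1+|w-\zeta|)$ gives
$$\frac{|w-\zeta|}{\max\{1,|w|\}}\ge\frac{\min\{1,|y-\operatorname{Im}\zeta|\}}{2(1+|\zeta|)} .$$
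Since $\sum_\zeta|\zeta|\le m$, multiplying over the roots yields
$$|Q_v(w)|\ge e^{-m}\Big(\frac{\ell}{4e}\Big)^{2m}\max\{1,|w|\}^{2m}\qquad(w\in\Lambda). \tag{11}$$

**Step 4: sum the arguments of the roots.** Let $H(w)=e^{\mu/w}Q_u(w)/Q_v(w)$, so that
$$H(w)-1=e^{\mu/w}\,w^{2m}\,G(-1/w)/Q_v(w).$$
On $\Lambda$ we have $|\mu/w|\le N$. By (8), (9) and (11),
$$|H(w)-1|\le3\eta\,e^{2N+m}\Big(\frac{4e}{\ell}\Big)^{2m}\frac1{|w|}\le\Big(\frac{4e^{7/2}}{1000}\Big)^N\frac{\ell}{|w|}\le7^{-N}\frac\ell{|w|}. \tag{12}$$
In particular, neither polynomial vanishes on $\Lambda$. The principal logarithm $\operatorname{Log}H$ is defined along $\Lambda$, and $|\operatorname{Log}H|\le2|H-1|$ there.

The function $H$ is meromorphic on the upper half-plane, and $H'/H=O(|w|^{-2})$ at infinity. Since $\operatorname{Log}H$ vanishes at both ends of $\Lambda$, we have $\int_\Lambda H'/H\,dw=0$. By the argument principle, $Q_u$ and $Q_v$ have equally many roots above $\Lambda$.

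Close $\Lambda$ by large upper semicircles. The residue theorem and integration by parts give
$$\sum_{\substack{Q_u(\zeta)=0\\ \operatorname{Im}\zeta>y}}\operatorname{Log}\zeta-\sum_{\substack{Q_v(\zeta)=0\\ \operatorname{Im}\zeta>y}}\operatorname{Log}\zeta
=\frac1{2\pi i}\int_\Lambda\operatorname{Log}w\,\frac{H'(w)}{H(w)}\,dw=-\frac1{2\pi i}\int_\Lambda\frac{\operatorname{Log}H(w)}{w}\,dw .$$
By (12) and $\int_\Lambda|w|^{-2}|dw|=\pi/y$, the right side has modulus at most $7^{-N}\ell/y\le7^{-N}$. Take imaginary parts. The terms $\pi/2$ cancel because the numbers of roots agree, leaving
$$\Big|\sum_{j=1}^m\big(\chi_j(u)-\chi_j(v)\big)\theta_j\Big|\le7^{-N}.$$
The coefficients in this sum belong to $\{0,\pm1,\pm2\}$, and by (10) they are not all zero. If $j$ is the first index with a nonzero coefficient, the left side is at least
$$\theta_j-2\sum_{k>j}\theta_k\ge\theta_j/3\ge4^{-m-1}/3>7^{-N}.$$
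This contradiction proves Lemma 8, and with it Theorem 4. ∎

### A.5 Proposition 5

Let $q=\lceil\sqrt{m/\log m}\rceil$, $L=\lceil m/q\rceil$ and $J=2q+1$. Index the causes by distinct pairs $(k,l)$ with $k\in\{3,5,\dots,J\}$ and $1\le l\le L$. With $\psi(x)=\pi^{-1/2}e^{-x^2}$, give cause $(k,l)$ the density
$$g\cdot(1+c_02^{-l}h_k),\qquad h_k=\frac{(-1)^k\psi^{(k)}}{k!\,g}.$$
Cauchy's estimate on unit circles bounds $h_k$ by an absolute constant on the strip $|\operatorname{Im}x|\le1$. A second application bounds $h_k''$ on the real line. For a small absolute $c_0\le1$, the density is therefore positive and log-concave.

Its moment generating function is
$$e^{z^2/2}\big(1+c_02^{-l}z^ke^{-z^2/4}/k!\big).$$
For real $z$ this is at most $e^{z^2}$, because $|z|^ke^{-z^2/4}/k!\le z^2e^{|z|-z^2/4}/6\le z^2/2$. The cumulants below order $k$ are those of $\mathcal N(0,1)$, and the $k$th equals $c_02^{-l}$. In particular, the product law lies in $\mathcal S_m$.

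Take distinct $a,a'\in\{\pm m^{-1/2}\}^m$. Let $k$ be the least first index of a coordinate where they differ. Their residual cumulants agree below order $k$. At order $k$, the difference is $2c_0m^{-k/2}$ times a nonempty signed sum of distinct powers $2^{-l}$ with $l\le L$. Their $k$th residual moments thus differ by at least $\delta=c_02^{-L}m^{-J/2}$.

Choose the sign vector whose first $J$ residual moments are closest to the empirical ones in maximum norm. For $\sigma\le1$ and $k\le J$, sub-Gaussianity gives $\mathbb ER^{2k}\le(CJ)^J$. By Chebyshev's inequality, the probability of error is at most
$$\frac{4J(CJ)^J}{n\delta^2}\le\frac{e^{C\sqrt{m\log m}}}{n}.$$
The loss is at most $4$, and the claim follows. ∎
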